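# Which composites are optimal in hyperbolic design problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed problem of mixing two isotropic materials in a bounded domain of $\mathbf R^d$, $d\ge2$, when the state solves a single wave equation. We prove a pointwise converse of the known necessary condition of optimality. Any values that satisfy the condition are taken, on a prescribed ball, at a global optimum of some problem with a square integrable force and a linear cost.

This determines the smallest class of composites in which an optimal design can always be found. Laminates of rank $d$ always suffice, and those of rank $d-1$ do not. Sequential laminates with one matrix phase, which were asserted to suffice, do so for all problems only if $d=2$. For $d=3$, a counterexample arises from a published test problem by changing the force and lengthening the time interval. Finally, there is one linear cost for which every admissible coefficient is the unique minimiser under a suitable force.

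**AMS subject classifications:** 35B27, 35L05, 49J45, 49K20

**Key words:** optimal design, wave equation, homogenisation, laminates, optimality conditions

## 1. Introduction

For one stationary diffusion equation, with a cost that does not involve the gradient of the state, an optimal design can be found among simple laminates [13, 14, 16]. Several state equations lead to sequential laminates of higher rank [1, 4].

The corresponding problem for the wave equation was relaxed in [3]. Vrdoljak [17] derived a pointwise necessary condition of optimality and based an optimality criteria method on it. He also asserted [17, Section 5] that an optimal design can be chosen among sequential laminates of rank at most $d$, in which the same pure phase is added at every step. For a second-order approximation at low contrast, Allaire and Kelly [2] found that simple laminates suffice.

We determine how far such conclusions can go for the exact problem, at any contrast.

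- No further restriction on the values at a point can be added to the condition of [17] (Theorem 1).
- There is a smallest sufficient class of composites, and it requires rank exactly $d$. For $d\ge3$ it is larger than the class of sequential laminates, so the assertion above fails (Theorem 2).
- The failure occurs with the domain, materials, cost and volume constraint of the computations in [17], for a different force and $T\ge12/5$ (Theorem 3).
- For one fixed linear cost, every coefficient is the unique minimiser under some force (Theorem 4).

We know of no earlier converse of this kind. The tools are classical. Lemma 1 rests on the Blagoveshchenskii identity of inverse problems [6]. Lemma 3 is a form of the explicit optimal bounds in [1, 18], and Lemma 4 is the Hashin–Shtrikman argument [8, 12] with its remainder retained. The new step is to combine them into a global inequality for a single wave.

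Let $\Omega\subseteq\mathbf R^d$ be a bounded domain, $d\ge2$, $T>0$ and $\Omega_T=(0,T)\times\Omega$. Put $V=H^1_0(\Omega)$ and $H=L^2(\Omega)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm in space, and $\|\cdot\|_{T/2}$ for the norm of $L^2(0,T/2;H)$.

For $0<\alpha<\beta$, let $\mathcal M$ be the set of measurable symmetric matrix functions with $\alpha I\le A\le\beta I$. Let $L_A=-\operatorname{div}(A\nabla\,\cdot)$, with the Dirichlet condition. The state $u=u_A\in C([0,T];V)\cap C^1([0,T];H)$ solves
$$u''+L_Au=f,\qquad u(0)=u^0,\quad u'(0)=u^1,\tag{1}$$
where $f\in L^2(\Omega_T)$, $u^0\in V$ and $u^1\in H$. In all our constructions $u^0=u^1=0$. Recall that the quadratic form of $L_A$ on $V$ determines the symmetric matrix function $A$.

## 2. Optimal design problem

Let $K(\theta)$ be the set of effective tensors of mixtures of $\alpha I$ and $\beta I$ in which the first phase has fraction $\theta$. A *design* is a measurable map $(\theta,A)$ from $\Omega$ into the compact set
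$$\mathcal K=\{(\theta,A):0\le\theta\le1,\ A\in K(\theta)\}.$$
Classical designs, those with $\theta\in\{0,1\}$, are dense for the product of the weak $*$ topology and the $H$-topology [13]. The relaxed problem is
$$J(\theta,A)=\int_{\Omega_T}\theta\,g_1(t,x,u_A)+(1-\theta)\,g_2(t,x,u_A)\,dx\,dt\longrightarrow\min,\tag{2}$$
possibly with $\int_\Omega\theta$ prescribed. The $g_i$ are Carathéodory functions with $|g_i|\le\varphi(t,x)+\psi(t)|u|^q$, where $\varphi,\psi$ are integrable and $1\le q<2d/(d-2)$ (any finite $q\geq 1$ if $d=2$). A minimiser then exists [17, Section 2].

A *linear problem* is the special case with zero initial data, no volume constraint and
$$J(\theta,A)=\int_{\Omega_T}k\,u_A+\int_\Omega l\,\theta,\qquad k\in L^2(\Omega_T),\quad l\in L^\infty(\Omega).\tag{3}$$

To treat the two phases together, choose a *matrix phase* $\gamma\in\{\alpha,\beta\}$ and call the other one $\gamma'$. Let $c$ be the fraction of $\gamma'$, so that $c=1-\theta$ for $\gamma=\alpha$ and $c=\theta$ for $\gamma=\beta$. Put
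$$\kappa=\gamma'-\gamma,\qquad\sigma=\operatorname{sgn}\kappa,\qquad m_\gamma=\frac d\kappa+\frac1\gamma,\qquad\lambda^+_\theta=\theta\alpha+(1-\theta)\beta .$$
Then $dc/d\theta=-\sigma$ and $\sigma m_\gamma>0$.

We use the following form of the G-closure theorem [10, 15]. One has $K(0)=\{\beta I\}$ and $K(1)=\{\alpha I\}$. For $0<\theta<1$, a symmetric matrix $A$ belongs to $K(\theta)$ exactly when
$$\alpha I<A\le\lambda_\theta^+I,\tag{4}$$
$$\sigma c\Big(\operatorname{tr}(A-\gamma I)^{-1}+\frac1\gamma\Big)\le\sigma m_\gamma\qquad\text{for }\gamma=\alpha\text{ and }\gamma=\beta .\tag{5}$$
These inequalities imply $A\ge(\theta/\alpha+(1-\theta)/\beta)^{-1}I$.

Sequential laminates with matrix phase $\gamma$ are given by [15, 1]
$$A=\gamma I+cE^{-1},\qquad E=\frac1\kappa I+\frac{1-c}\gamma G,\qquad G\ge0,\quad\operatorname{tr}G=1 .\tag{6}$$
Here $\sigma E>0$ and $\operatorname{tr}E=m_\gamma-c/\gamma$. For $0<c<1$, the laminate can be made in $\operatorname{rank}G$ steps, which is the number of eigenvalues of $A$ below $\lambda^+_\theta$. Let $\mathcal S$ be the compact set of all such pairs $(\theta,A)$. It consists of the pure phases and of the points of $\mathcal K$ at which one of the bounds (5) is an equality.

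At a design $(\theta^*,A^*)$ with state $u^*$, the adjoint state for (3) solves
$$p''+L_{A^*}p=k,\qquad p(T)=p'(T)=0.$$
Put
$$M^*=\operatorname{Sym}\int_0^T\nabla u^*\otimes\nabla p\,dt,\qquad h(\theta,M)=\max_{A\in K(\theta)}A\cdot M .$$
We call a quadruple $(\theta,A,M,\ell)$, with $(\theta,A)\in\mathcal K$, $M$ symmetric and $\ell\in\mathbf R$, *stationary* if $A\cdot M=h(\theta,M)$ and $Q=\ell-\partial_\theta h(\theta,M)$ satisfies
$$Q\ge0\ \text{ if }\theta=0,\qquad Q=0\ \text{ if }0<\theta<1,\qquad Q\le0\ \text{ if }\theta=1.\tag{7}$$
Theorem 1 of [17] says that at an optimal design $(\theta^*,A^*,M^*,l)$ is stationary almost everywhere. For a general cost (2) satisfying the differentiability assumptions of [17], $l$ is replaced by $\int_0^T(g_1-g_2)\,dt$.

## 3. Linear cost functionals

For the wave equation, a quadratic misfit on the first half of the time interval is an affine function of the state.

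**Lemma 1.** *Let $u^0=u^1=0$, $f\in L^2(\Omega_T)$, $A^*\in\mathcal M$ and $u^*=u_{A^*}$. Define*
$$k_1(t)=\frac14\int_0^T\operatorname{sgn}(t-a)\,(T-t-a)_+f(a)\,da-2\,\mathbf 1_{(0,T/2)}(t)\,u^*(t).\tag{8}$$
*Then, for every bounded, symmetric and uniformly elliptic $A$,*
$$\int_{\Omega_T}k_1(u_A-u^*)=\|u_A-u^*\|_{T/2}^2.\tag{9}$$
*The matrix function $M^*$ associated with $A^*$ and the weight $k_1$ vanishes.*

**Proof.** Write $u=u_A$. The function $Z(a,b)=\langle u(a),u(b)\rangle$ has zero Cauchy data at $a=0$ and satisfies
$$Z_{aa}-Z_{bb}=\langle f(a),u(b)\rangle-\langle u(a),f(b)\rangle .$$
For $t\le T/2$, d'Alembert's formula gives
$$\|u(t)\|^2=\frac12\int_0^t\!\int_a^{2t-a}\langle f(a),u(b)\rangle-\langle u(a),f(b)\rangle\,db\,da .$$
(One may apply this to each eigenmode of $L_A$ and sum.) Integration over $t\in(0,T/2)$ shows that the first term of (8), tested against $u$, equals $\|u\|_{T/2}^2$. This proves (9).

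Let $p_1$ be the adjoint state for $k_1$, and let $B$ be a bounded symmetric matrix function. For small $\varepsilon$ of either sign, testing the state and adjoint equations against each other gives
$$0\le\int_{\Omega_T}k_1(u_{A^*+\varepsilon B}-u^*)=-\varepsilon\int_{\Omega_T}B\nabla u_{A^*+\varepsilon B}\cdot\nabla p_1 .$$
As $\varepsilon\to0$, the states converge weakly to $u^*$ in $L^2(0,T;V)$. Hence $\int_\Omega B\cdot M^*=0$ for all $B$. $\square$

The roles of the force and the weight can be exchanged.

**Lemma 2.** *Let $k\in L^2(\Omega_T)$ and $A^*\in\mathcal M$. Let $q_A$ solve (1) with force $k(T-\cdot)$ and zero initial data. There is $f\in L^2(\Omega_T)$ such that the states with force $f$ and zero initial data satisfy*
$$\int_{\Omega_T}k\,(u_A-u_{A^*})=\|q_A-q_{A^*}\|_{T/2}^2\qquad(A\in\mathcal M).$$
*If $k$ and $q_{A^*}$ are bounded, so is $f$.*

**Proof.** Since $q_A(T-\cdot)$ is the adjoint state, $\int_{\Omega_T}ku_A=\int_{\Omega_T}f(T-\cdot)\,q_A$. Take for $f(T-\cdot)$ the weight (8) belonging to the force $k(T-\cdot)$. $\square$

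## 4. Converse of the necessary condition of optimality

We first split a symmetric matrix into normals to the bounds (4) and (5).

**Lemma 3.** *Fix $\bar\theta\in[0,1]$. Every symmetric matrix can be written as*
$$M=W-\sigma sE^2,\qquad s\ge0,\quad W\ge0,\quad WG=0,\tag{10}$$
*for some $\gamma$ and some $G,E$ as in (6) with $\theta=\bar\theta$. For any such representation, $h(\cdot,M)$ is differentiable at $\bar\theta$ and*
$$\partial_\theta h(\bar\theta,M)=sm_\gamma-(\beta-\alpha)\operatorname{tr}W.\tag{11}$$
*A matrix $\bar A\in K(\bar\theta)$ attains $h(\bar\theta,M)$ if and only if $\bar AW=\lambda_{\bar\theta}^+W$ and, when $s>0$, $\bar A=\gamma I+cE^{-1}$.*

**Proof.** Diagonalise $M$, with eigenvalues $\mu_1\le\dots\le\mu_d$. If $\mu_1=0$, take $s=0$, $W=M$, $G=e_1\otimes e_1$ and either $\gamma$.

Otherwise choose $\gamma$ so that $\sigma\mu_1<0$, and set
$$\varepsilon_j(s)=\max\Big\{\frac1\kappa,\ \sigma\sqrt{(-\sigma\mu_j)_+/s}\Big\}.$$
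The continuous function $\sum_j\varepsilon_j(s)$ equals $d/\kappa$ at $s_0=|\mu_1|\kappa^2$. If $\gamma=\alpha$, it tends to infinity as $s\to0$. If $\gamma=\beta$, it tends to $0>m_\beta$ as $s\to\infty$. Thus it equals $d/\kappa+(1-c)/\gamma$ for some $s>0$. When $c=1$ we take $s=s_0$.

Put $E=\operatorname{diag}(\varepsilon_j(s))$ and $W=M+\sigma sE^2$. The entries of $W$ are nonnegative and vanish wherever $\varepsilon_j>1/\kappa$. For $c<1$, formula (6) therefore defines $G$ with $WG=0$. For $c=1$ we have $We_1=0$ and take $G=e_1\otimes e_1$.

Now consider any representation (10). Let $A\in K(\theta')$ with $0<\theta'<1$, and let $c'$ correspond to $\theta'$. The matrices $Y=\sigma c'(A-\gamma I)^{-1}$ and $Z=\sigma E$ are positive definite, and
$$\operatorname{tr}(ZY^{-1}Z)\ge2\operatorname{tr}Z-\operatorname{tr}Y,$$
with equality only for $Y=Z$. Combining this with (4) and (5), we obtain
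$$A\cdot M\le\lambda^+_{\theta'}\operatorname{tr}W-\sigma s\Big[\gamma\operatorname{tr}E^2+c'\Big(m_\gamma+\frac{c'-2c}\gamma\Big)\Big].\tag{12}$$
Let $A(\theta')$ be the smooth curve of laminates (6) with $G$ fixed. Letting $\theta'$ tend to $0$ or $1$ along it shows that (12) holds at the endpoints too.

Since $WG=0$, we have $A(\theta')W=\lambda_{\theta'}^+W$. At $c'=c$, the function $A(\theta')\cdot E^2$ agrees with the bracket in (12), and both have derivative $m_\gamma$ in $c'$. So $h(\cdot,M)$ lies between two smooth functions that are tangent at $\bar\theta$, which gives (11). The equality cases in (12) give the last assertion. $\square$

The next lemma turns each trace bound into an inequality for designs on $\Omega$. Gradients of vector functions are written with the gradients of the components as columns.

**Lemma 4.** *Let $B\Subset B'\Subset\Omega$ be concentric balls. Suppose that the design $(\theta^*,A^*)$ equals the laminate (6) on $B$ and the pure phase $\gamma$ on $B'\setminus B$. Let $v\in V^d$ be supported in $B'$, with $\nabla v=E$ on $B$, and put $F=L_{A^*}v$. There is a constant $C$ such that every design $(\theta,A)$ satisfies, with $z=L_A^{-1}F$,*
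$$\sigma\langle F,v-z\rangle+m_\gamma\int_B(\theta-\theta^*)\ge-C\|z-v\|^2.\tag{13}$$

**Proof.** By density it suffices to treat classical designs, with $C$ independent of the design. Let $\chi$ be the characteristic function of the part of $B$ occupied by $\gamma'$. Put
$$b=\chi-c\mathbf 1_B,\qquad w=z-v,\qquad R=(A-\gamma I)\nabla z-\chi I .$$
Throughout $\Omega$ we have $(A^*-\gamma I)\nabla v=c\mathbf 1_BI$. Therefore the divergence-free field $D=A\nabla z-A^*\nabla v$ equals $\gamma\nabla w+bI+R$, and
$$\langle F,v-z\rangle=\int_\Omega(A-A^*)\nabla z\cdot\nabla v=\int_\Omega b\operatorname{tr}E+R\cdot\nabla v-c\mathbf 1_B\operatorname{tr}\nabla w .$$

The field $R$ vanishes on the phase $\gamma$, while $\kappa\nabla z=R+\chi I$ on the phase $\gamma'$. Hence
$$R\cdot\nabla z=\frac{|R|^2}\kappa+\chi\Big(\operatorname{tr}\nabla z-\frac d\kappa\Big).$$
Substitute $R\cdot\nabla v=R\cdot\nabla z-R\cdot\nabla w$, and use $\chi(1-c)=b^2+cb$ and $\operatorname{tr}E=d/\kappa+(1-c)/\gamma$. This gives
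$$X:=\langle F,v-z\rangle-m_\gamma\int_B b=\frac{\|b\|^2}\gamma+\frac{\|R\|^2}\kappa+\int_\Omega(bI-R)\cdot\nabla w .$$
Since $b=-\sigma(\theta-\theta^*)$ on $B$, the left-hand side of (13) is $\sigma X$.

Extend all fields by zero. In $L^2(\mathbf R^d)^{d\times d}$, let $\Gamma$ be the orthogonal projection onto gradient fields, and $\Gamma_\Omega$ the one onto gradients of functions in $V^d$. Then $\Gamma'=\Gamma-\Gamma_\Omega$ is an orthogonal projection. The Fourier transform gives $\|\Gamma(bI)\|=\|b\|$. From $\Gamma_\Omega D=0$ we get $\gamma\nabla w=-\Gamma_\Omega(bI+R)$. Consequently
$$X=\frac{\|R\|^2}\kappa+\frac{\|\Gamma_\Omega R\|^2+\|\Gamma'(bI)\|^2}\gamma .\tag{14}$$
For $\gamma=\alpha$ this proves (13) with $C=0$.

Let $\gamma=\beta$. We have $\Gamma'(bI)=\Gamma D-\Gamma'R$, so
$$\|\Gamma'(bI)\|^2\le\frac\beta{\beta-\alpha}\|\Gamma'R\|^2+\frac\beta\alpha\|\Gamma D\|^2 .$$
As $\|\Gamma_\Omega R\|^2+\|\Gamma'R\|^2\le\|R\|^2$, identity (14) yields $-X\ge-\|\Gamma D\|^2/\alpha$.

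It remains to bound $\Gamma D$. Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on a neighbourhood $U$ of $\overline{B'}$. For $\phi\in C_c^\infty(\mathbf R^d)^d$, let $\bar\phi$ be its mean over a fixed ball containing $\Omega$. By the Poincaré inequality,
$$\int_\Omega D\cdot\nabla\phi=\int_\Omega D\cdot\nabla\big((1-\zeta)(\phi-\bar\phi)\big)\le C\|D\|_{L^2(\Omega\setminus U)}\|\nabla\phi\| .$$
Outside $\overline{B'}$ we have $D=A\nabla w$ and $\operatorname{div}(A\nabla w)=0$, with $w\in V^d$. Caccioppoli's inequality gives $\|D\|_{L^2(\Omega\setminus U)}\le C\|w\|$. Thus $\|\Gamma D\|\le C\|w\|$, with $C$ independent of the design. $\square$

**Theorem 1.** *Let $B_1,\dots,B_n$ be balls with disjoint closures contained in $\Omega$, and let $(\theta_i,A_i,M_i,\ell_i)$, $i=1,\dots,n$, be stationary quadruples. There is a linear problem with an optimal design $(\theta^*,A^*)$ such that*
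$$(\theta^*,A^*,M^*,l)=(\theta_i,A_i,M_i,\ell_i)\quad\text{a.e. on }B_i,\qquad i=1,\dots,n.$$
*Every optimal design of this problem has $A=A^*$. If all $\ell_i$ are nonzero, the optimal design is unique.*

**Proof.** *The design.* Choose larger concentric balls $B_i'$, still with disjoint closures in $\Omega$. Represent $M_i$ by (10), with matrix phase $\gamma_i$. Let $(\theta^*,A^*)$ equal $(\theta_i,A_i)$ on $B_i$, the pure phase $\gamma_i$ on $B_i'\setminus B_i$, and the pure phase $\beta$ elsewhere.

For each $a\in\mathbf R^d$ there is $v\in V$, supported in $B_i'$, with $\nabla v=a$ on $B_i$ and with $\nabla v$ and $L_{A^*}v$ bounded. Indeed, if $B_i=\{|x|<\rho\}$, extend $a\cdot x$ outside $B_i$ by
$$a\cdot x+(|x|-\rho)\,\frac{(A_ia-\gamma_ia)\cdot x}{\gamma_i|x|},$$
which makes the normal flux continuous, and multiply by a cut-off function.

*A stationary inequality.* Fix $i$, and write the matrix $W$ of (10) as a finite sum of terms $a\otimes a$ with $a$ in the range of $W$. By Lemma 3, $A_ia=\lambda^+_{\theta_i}a$. For each $a$, take $v$ as above, $F=L_{A^*}v$ and $z=L_A^{-1}F$. The Dirichlet principle and the bound $A\le\lambda_\theta^+I$ give
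$$-\langle F,v-z\rangle\ge\int_\Omega(A^*-A)\nabla v\cdot\nabla v\ge(\beta-\alpha)\int_\Omega(\theta-\theta^*)|\nabla v|^2 .$$
If $s>0$, then $A_i$ is the laminate (6), and we also have (13) multiplied by $s$. Finally, (7) gives $\int_{B_i}Q_i(\theta-\theta^*)\ge0$.

Add these inequalities over all balls. We obtain functions $v_1,\dots,v_N\in V$ with $F_j=L_{A^*}v_j\in H$, signs $\sigma_j=\pm1$ and a function $l\in L^\infty(\Omega)$ such that every design satisfies
$$\sum_{j\le N}\sigma_j\langle F_j,v_j-z_j\rangle+\int_\Omega l(\theta-\theta^*)\ge-C\sum_{j\le N}\|z_j-v_j\|^2,\qquad z_j=L_A^{-1}F_j .\tag{15}$$
By (10) and (11), on $B_i$ we have
$$-\sum_{j\le N}\sigma_j\nabla v_j\otimes\nabla v_j=M_i,\qquad l=\ell_i .$$

*A single wave.* Choose $\eta_j\in C_c^\infty(0,T/2)$, $j\ge1$, with disjoint supports and unit $L^2$ norms. Let $(v_j)_{j>N}$ be a complete orthogonal system of eigenfunctions of $L_{A^*}$, and put $F_j=L_{A^*}v_j$. Scale them so that $\sum_j\|\eta_j\|_{H^2}\|F_j\|<\infty$. Define
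$$u^*=\sum_{j\ge1}\eta_jv_j,\qquad p_0=-\sum_{j\le N}\sigma_j\eta_jv_j,$$
$$f=u^{*\prime\prime}+L_{A^*}u^*,\qquad k_0=p_0''+L_{A^*}p_0 .$$

For any design put $\delta=u_A-u^*$, $y_j=\int\eta_ju_A\,dt$ and $r_j=-\int\eta_j''\delta\,dt$. Equation (1) gives
$$y_j-v_j=\int\eta_j\delta\,dt,\qquad L_Ay_j=F_j+r_j .$$
Thus $y_j-z_j=L_A^{-1}r_j$. For $j\le N$ it follows that $\|r_j\|+\|z_j-v_j\|\le C\|\delta\|_{T/2}$ and $\langle F_j,y_j-z_j\rangle=\langle z_j,r_j\rangle$. Hence
$$\int_{\Omega_T}k_0\delta=\sum_{j\le N}\sigma_j\big[\langle v_j,r_j\rangle-\langle F_j,y_j-v_j\rangle\big]=\sum_{j\le N}\sigma_j\big[\langle F_j,v_j-z_j\rangle+\langle v_j-z_j,r_j\rangle\big].$$
By (15), there is $C_1$, independent of the design, such that
$$\int_{\Omega_T}k_0\delta+\int_\Omega l(\theta-\theta^*)\ge-C_1\|\delta\|_{T/2}^2 .$$
Take $k=k_0+(C_1+1)k_1$, with $k_1$ from Lemma 1. Then every design satisfies
$$J(\theta,A)-J(\theta^*,A^*)\ge\|u_A-u^*\|_{T/2}^2,$$
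so $(\theta^*,A^*)$ is optimal. The weight $k_1$ contributes nothing to $M^*$, and the adjoint state of $k_0$ is $p_0$. Therefore $M^*=-\sum_{j\le N}\sigma_j\nabla v_j\otimes\nabla v_j$, as required.

*Uniqueness.* At any optimal design $\delta=0$ on $(0,T/2)$, so $y_j=v_j$ and $L_Av_j=L_{A^*}v_j$ for all $j$. These functions span a dense subspace of $V$, so $A=A^*$. Outside the balls $A^*$ is a pure phase, which determines $\theta$.

With $A$ fixed, $\theta$ must minimise $l\theta$ pointwise subject to $A^*\in K(\theta)$. On $B_i$ the minimiser is unique if $\ell_i\ne0$. $\square$

**Remark 1.** A measurable field of stationary quadruples can be approximated in measure by fields that take finitely many of its values on disjoint balls. Hence the fields $(\theta^*,A^*,M^*,l)$ of global optima are dense in measure among all stationary fields. This does not say that a stationary design of a given problem is optimal for that problem.

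## 5. Optimal microstructures

Let $A\in K(\theta)$ for some $\theta$. The bound (5) with $\gamma=\alpha$ is a lower bound on $\theta$. The bound with $\gamma=\beta$ and the inequality $A\le\lambda_\theta^+I$ are upper bounds. Thus
$$\{\theta:A\in K(\theta)\}=[\theta_-(A),\theta_+(A)],$$
with endpoints that are Borel functions of $A$.

Let $\mathcal E$ be the set of $(\theta,A)\in\mathcal K$ for which $\theta$ is one of these endpoints. It is the union of $\mathcal S$ and the set of pairs in $\mathcal K$ for which $\lambda_\theta^+$ is an eigenvalue of $A$.

We use the general notion of rank. Pure phases have rank zero, and layering any two laminates of rank at most $r-1$ gives a laminate of rank at most $r$.

**Theorem 2.** *Let $d\ge2$ and $0<\alpha<\beta$.*

A. *Every problem (2), with or without a volume constraint, has an optimal design with values in $\mathcal E$.*

B. *For every $(\bar\theta,\bar A)\in\mathcal E$ and every ball $B\Subset\Omega$, there is a linear problem whose optimal design is unique and equals $(\bar\theta,\bar A)$ on $B$.*

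C. *$\mathcal E=\mathcal S$ if and only if $d=2$.*

D. *Every element of $\mathcal E$ is a laminate of rank at most $d$, in which each step adds a pure phase and the added phase changes at most once. Some elements of $\mathcal E$ are not laminates of rank at most $d-1$ of any kind.*

Thus $\mathcal E$ is the smallest subset of $\mathcal K$ with property A. Part A is the usual bang-bang argument [5]. Part D uses only the classical lamination formulae, and we prove it to make the rank count precise.

**Proof.** A. Take an optimal design and keep $A^*$ fixed. The state is then fixed, and $J=\int_\Omega L\theta+\text{const}$ with $L\in L^1(\Omega)$. By Lyapunov's convexity theorem, $\theta^*$ can be replaced by a function with values in $\{\theta_-(A^*),\theta_+(A^*)\}$ without changing $\int\theta$ or $\int L\theta$.

B. By Theorem 1, it suffices to find a stationary quadruple $(\bar\theta,\bar A,M,\ell)$ with $\ell\ne0$. Lemma 3 supplies one in each case.

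- For a laminate (6), including a pure phase, take $M=-\sigma E^2$ and $\ell=m_\gamma$.
- If $\bar Aa=\lambda^+_{\bar\theta}a$ with $|a|=1$, take $M=a\otimes a$ and $\ell=\alpha-\beta$.

C. Let $0<\theta<1$, and let $\lambda_\theta^-$ be the harmonic mean of the phases. Suppose that $d-1$ eigenvalues of $A\in K(\theta)$ equal $\lambda_\theta^+$. The two bounds (5) then force the remaining one to be $\lambda_\theta^-$, and both are equalities. This settles $d=2$.

For $d\ge3$, take the average of the simple laminates with normals $e_1$ and $e_2$:
$$\bar A=\operatorname{diag}\Big(\frac{\lambda_\theta^-+\lambda_\theta^+}2,\ \frac{\lambda_\theta^-+\lambda_\theta^+}2,\ \lambda_\theta^+,\dots,\lambda_\theta^+\Big).\tag{16}$$
By strict convexity, both inequalities (5) are strict. Hence $(\theta,\bar A)\in\mathcal E\setminus\mathcal S$.

D. Elements of $\mathcal S$ need at most $d$ steps. Let $(\theta,A)\in\mathcal K\setminus\mathcal S$, and suppose that $A$ has $n$ eigenvalues below $\lambda_\theta^+$. By the proof of C, $n\ge2$. We show by induction on $n$ that $n+1$ steps suffice, first adding $\alpha$ and then adding $\beta$. This is enough, because $n\le d-1$ on $\mathcal E\setminus\mathcal S$.

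Let $A=\operatorname{diag}(\lambda_j)$ with $\lambda_1<\lambda_\theta^+$. For $\rho\le1$ define a pair $(\theta^\rho,A^\rho)$ by
$$\theta=\rho\theta^\rho,\qquad\frac1{\lambda_1}=\frac\rho{\lambda_1^\rho}+\frac{1-\rho}\beta,\qquad\lambda_j=\rho\lambda_j^\rho+(1-\rho)\beta\quad(j\ge2).$$
Layering this pair with $\beta$, in fraction $\rho$ and with normal $e_1$, returns $(\theta,A)$. Decrease $\rho$ from $1$ for as long as the pair stays in $\mathcal K$. This ends at some $\rho_0\ge\theta$. The quantities
$$\frac{\theta^\rho}{\beta-\lambda_j^\rho}\quad(j\ge2),\qquad\theta^\rho\Big(\frac1{\beta-\lambda_1^\rho}-\frac1\beta\Big)$$
do not depend on $\rho$. So the bound (5) for $\gamma=\beta$ stays strict, which also excludes $\theta^{\rho_0}=1$. For $j\ge2$, the relations $\lambda_j<\lambda^+_\theta$ or $\lambda_j=\lambda^+_\theta$ are preserved.

There are two possibilities at $\rho_0$. If (5) is an equality for $\gamma=\alpha$, we have reached a sequential laminate with matrix phase $\alpha$ and at most $n$ steps. Otherwise $\lambda_1^{\rho_0}=\lambda^+_{\theta^{\rho_0}}$, and the induction hypothesis applies with $n-1$.

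For the lower bound take $\gamma=\alpha$. For any pair in $\mathcal K$ with $c>0$ put $E=c(A-\alpha I)^{-1}$. We claim that a laminate of rank at most $r$ with equality in (5) satisfies
$$\operatorname{rank}(E-I/\kappa)\le r.$$
This holds for the pure phase $\beta$.

Let $\nu$ be the unit normal of the last layering and $\rho_1,\rho_2$ its fractions. Put $Y=E+c\,\nu\otimes\nu/\alpha$, and define $c_i,E_i,Y_i$ likewise for the two components. The layering formula [11, Chapter 9] reads
$$cY^{-1}=\sum_i\rho_ic_iY_i^{-1},\qquad c=\sum_i\rho_ic_i,$$
where terms with $\rho_ic_i=0$ are omitted. So $Y$ is a harmonic mean of the $Y_i$. By (5), $\operatorname{tr}Y_i\le m_\alpha=\operatorname{tr}Y$. The harmonic mean of unequal positive definite matrices has smaller trace than their arithmetic mean, so $Y_i=Y$ for each remaining component.

Such a component has equality in (5), and $E-E_i$ is a multiple of $\nu\otimes\nu$. The claim follows by induction. The pair (6) with $G=I/d$ and $0<c<1$ therefore needs rank $d$. $\square$

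**Remark 2.** For (16), the proof of B gives a unique optimal design which is not a sequential laminate on $B$, although $M^*=e_d\otimes e_d\ne0$ there. The maximum defining $h$ is always attained at a sequential laminate, but it may also be attained elsewhere, and exchanging maximisers changes the wave. This is where the argument in [17, Section 5] breaks down.

The obstruction concerns the pair $(\theta,A)$. If there is no volume constraint and $g_1\ge g_2$, lowering $\theta^*$ to $\theta_-(A^*)$ does give an optimal design in $\mathcal S$.

## 6. An example in the cube

The computations in [17, Section 6] use
$$\Omega=(-1,1)^3,\quad\alpha=1,\quad\beta=2,\quad J=-\int_{\Omega_T}u,\quad\int_\Omega\theta=0.4\,|\Omega|,\tag{17}$$
with $T=1$ and, in the first example, zero initial data. We keep (17) and the zero initial data.

**Theorem 3.** *Let $T\ge12/5$, and let $\bar A$ be a diagonal matrix with $(0.4,\bar A)\in\mathcal E$. There is a bounded force $f$ for which the constant $(0.4,\bar A)$ is the only optimal design of (17). For*
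$$\bar A=\operatorname{diag}\Big(\frac{53}{35},\frac{53}{35},\frac85\Big),$$
*this design is nowhere a sequential laminate.*

**Proof.** The displayed matrix is (16) with $\lambda^-_{0.4}=10/7$ and $\lambda^+_{0.4}=8/5$, so the last assertion follows from the proof of Theorem 2C.

Apply Lemma 2 with $k=-1$ and $A^*=\bar A=\operatorname{diag}(\lambda_i)$. The design $(0.4,\bar A)$ is optimal, and every optimal design satisfies $q_A=q_{\bar A}$ on $(0,T/2)$. It suffices to deduce $A=\bar A$. Indeed, $0.4$ is an endpoint of the interval of admissible fractions, so the volume constraint then forces $\theta=0.4$.

Put $B=A-\bar A$ and $S=-q_{\bar A}'$. Subtracting the two equations and differentiating in time gives
$$\operatorname{div}(B\nabla S)=0\qquad\text{in }(0,T/2)\times\Omega .\tag{18}$$
By odd reflection, $S$ is the restriction of the free wave on $\mathbf R^3$ with coefficient $\bar A$ and data
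$$S(0)=0,\qquad S'(0)=\prod_{i=1}^3\operatorname{sgn}\cos(\pi x_i/2).$$
Kirchhoff's formula gives $|S|\le t$. Thus $q_{\bar A}$ and $f$ are bounded.

The initial velocity equals $1$ plus a locally finite sum of nonzero multiples of the characteristic functions of the sets
$$C=\{x:\pm x_i>n_i\ \text{for }i\in\mathcal I\}.$$
Here $\emptyset\ne\mathcal I\subseteq\{1,2,3\}$, the signs are chosen independently, and the $n_i$ are odd positive integers. For $x\in\Omega$ put
$$a_i=\frac{n_i\mp x_i}{\sqrt{\lambda_i}}>0,\qquad\varphi_C^2=\sum_{i\in\mathcal I}a_i^2,\qquad y=t^2-\varphi_C^2 .$$
The wave with initial velocity $\mathbf 1_C$ is
$$\frac1{2\pi}\int_{\{z_i>a_i,\ i\in\mathcal I\}}\delta_0(t^2-|z|^2)\,dz=\frac{y_+^{\,m}}{2\pi}\int_\Delta\prod_{i\in\mathcal I}\frac1{2\sqrt{a_i^2+y\omega_i}}\prod_{i\notin\mathcal I}\frac1{\sqrt{\omega_i}}\,d\omega_1d\omega_2 ,$$
where $m=(|\mathcal I|+1)/2$ and $\Delta=\{\omega_i>0,\ \omega_1+\omega_2+\omega_3=1\}$. To see this, substitute $z_i^2=a_i^2+y\omega_i$ for $i\in\mathcal I$ and $z_i^2=y\omega_i$ otherwise. This wave therefore has the form $(t-\varphi_C(x))_+^m\,g_C(t,x)$, with $g_C$ smooth and positive near $\{t\ge\varphi_C\}$.

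Only finitely many sets $C$ contribute before time $T$, and the $\varphi_C^2$ are distinct polynomials. Their values are thus pairwise distinct on an open subset of $\Omega$ of full measure. Fix $x_0$ in this subset and $C$ with $\varphi_C(x_0)<T/2$, and write $\varphi=\varphi_C$.

Choose $\eta\in C_c^\infty(0,T/2)$ equal to $1$ near $\varphi(x_0)$, and a neighbourhood $U$ of $x_0$, both so small that no other front meets $\operatorname{supp}\eta\times U$. Substituting $t=\varphi(x)+r$ and using the standard endpoint expansion of Fourier integrals [7, Chapter II], we get
$$\int\eta(t)e^{-i\xi t}S(t,x)\,dt=\xi^{-m-1}e^{-i\xi\varphi(x)}\big(c_0\,g_C(\varphi(x),x)+o(1)\big),\qquad\xi\to\infty .$$
Here $c_0\ne0$, and the $o(1)$ term tends to zero in $C^1(U)$.

Test (18) with $\eta(t)e^{-i\xi t}\psi(x)e^{i\xi\varphi(x)}$, where $\psi\in C_c^\infty(U)$, and multiply by $\xi^{m-1}$. The limit is
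$$\int_U\psi\,g_C(\varphi(x),x)\,B\nabla\varphi\cdot\nabla\varphi\,dx=0 .$$
Hence $B\nabla\varphi_C\cdot\nabla\varphi_C=0$ almost everywhere on $\{\varphi_C<T/2\}$.

For given $x$ and $|\mathcal I|\le2$, choose $C$ from the nearest faces of the cube. Since $\lambda_i\ge10/7$, we have $\varphi_C(x)\le\sqrt{7/5}<T/2$. The nonzero components of $\nabla\varphi_C$ are exactly those indexed by $\mathcal I$. So $|\mathcal I|=1$ gives $B_{ii}=0$, and then $|\mathcal I|=2$ gives $B_{ij}=0$. $\square$

**Remark 3.** Every update of the optimality criteria method in [17] takes values in the compact set $\mathcal S$. For the matrix displayed in Theorem 3, all updates therefore stay at distance at least $\operatorname{dist}((0.4,\bar A),\mathcal S)>0$ from the optimal design, at every point and for every initial design. This rules out convergence in measure to the optimum. It does not rule out weak convergence through increasingly fine oscillations, and it says nothing about the particular computations with $T=1$.

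## 7. More than two materials

The reduction to simple laminates for one stationary equation holds for any number of anisotropic phases, and does not require the G-closure to be known [14, 16]. For one wave, no composite can be discarded, even if the cost is fixed in advance.

The proof packs infinitely many sources into one by giving them rapidly decreasing amplitudes. A similar device is used for boundary measurements in [9].

**Theorem 4.** *Let $k_0\in L^2(\Omega_T)$ and $0<\tau\le T/2$. There is $k\in L^2(\Omega_T)$, equal to $k_0$ for $t<T-\tau$, with the following property. For every $A^*\in\mathcal M$ there is a force $f\in L^2(\Omega_T)$ such that, with zero initial data, $A^*$ is the only minimiser of $\int_{\Omega_T}k\,u_A$ over $\mathcal M$.*

**Proof.** By Lemma 2, it suffices to choose $k$ so that $q_A$ on $(0,\tau)$ determines $A$.

Take a countable subset of $\{F\in V:\|F\|=1\}$ which is dense in the norm of $V$. Let $(F_n)$ be a sequence in which each of its elements occurs infinitely often. Put $t_n=2^{-n}\tau$ and $\varepsilon_n=2^{-n^3}$, and define
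$$k(T-t)=\varepsilon_nF_n\qquad\text{for }t_n<t<2t_n,\quad n\ge1 .$$
Duhamel's formula gives, in $H$,
$$q_A(2t_n)=\varepsilon_n\big(1-\cos(t_n\sqrt{L_A})\big)L_A^{-1}F_n+O\Big(\sum_{j>n}\varepsilon_j\Big),$$
and the last term is $o(\varepsilon_nt_n^4)$. Along the indices for which $F_n$ is a fixed $F$, the spectral theorem and dominated convergence yield
$$\frac{\langle q_A(2t_n),F\rangle}{\varepsilon_n}=\frac{t_n^2}2-\frac{t_n^4}{24}\int_\Omega A\nabla F\cdot\nabla F+o(t_n^4).$$
Thus $q_A$ determines the quadratic form of $L_A$, and hence $A$. $\square$

In particular, take any family of phases with eigenvalues in $[\alpha,\beta]$. For this one cost, every element of their $H$-closure is the unique optimal coefficient of the relaxed problem under some force.
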